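\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Assumption}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cP}{\mathcal{P}_\eta}
\newcommand{\ce}{c_\eta}

\title{Worst-case risk of ridge and ridgeless regression\\ near a doubly stochastic variance profile}
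\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional regression with random effects, Bigot, Dabo and Male showed that a doubly stochastic variance profile gives the same deterministic equivalent of the risk as iid entries. We determine what remains of this fact when each standard deviation is multiplied by its own factor in $[1-\eta,1+\eta]$. We use isotropic test data, and take the worst case over the doubly stochastic profile and the factors. When $p/n\to c<1$, the worst excess risk of least squares, in units of the noise variance, is exactly $c/((1-\eta)^2(1-c))$ for $c\le 1-\eta$ and $1/(1-\eta^2-c)$ for $1-\eta\le c<1-\eta^2$. It is infinite for larger $c$. This yields the exact range in which increasing the variances of a doubly stochastic design can increase the risk, and the exact size of the increase. For optimally tuned ridge regression, we find the order of the worst excess risk at low noise for every $c$. At $c=1$ it is equivalent to an explicit multiple of $1/\log(1/\lambda)$, where $\lambda$ is the optimal penalty, against $\sqrt\lambda$ without perturbation. We also find the smallest possible lower edge of the spectrum, which reaches zero well before the risk can diverge. The extremal profiles are block bidiagonal, with blocks of geometrically decreasing sizes when $c<1$.
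\end{abstract}

\section{Introduction}

Consider the linear model $Y_n=X_n\beta_*+\varepsilon_n$, with $n$ observations, $p$ predictors and $p/n\to c>0$. When $X_n$ has iid standardized entries, the predictive risk of the minimum norm least squares estimator converges to
\begin{equation}\label{eq:iid}
\sigma^2+\sigma^2\frac{c}{1-c}\quad(c<1),\qquad
\sigma^2+\alpha^2\Big(1-\frac1c\Big)+\frac{\sigma^2}{c-1}\quad(c>1),
\end{equation}
where $\sigma^2$ is the noise variance and $\alpha^2$ the signal strength \cite{HMRT}. This is the double descent curve.

Bigot, Dabo and Male \cite{BDM} extended the analysis to designs with entries $X_{ij}=\gamma_{ij}Z_{ij}$, where the $Z_{ij}$ are iid and the \emph{variance profile} $\Gamma=(\gamma_{ij}^2)$ is deterministic. Their deterministic equivalent of the risk is given by a system of $n+p$ nonlinear equations. They solve this system when all row averages and all column averages of $\Gamma$ equal one, and they recover \eqref{eq:iid}. We call such a profile \emph{doubly stochastic} (their term is quasi doubly stochastic). Outside this class, they point out that bounds are lacking both on the solution at the origin and on the lower edge of the spectrum.

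Exact double stochasticity is a rigid condition, and this paper asks how far it can be relaxed. Rescaling whole rows or whole columns of $X_n$ by factors close to one changes every singular value by a factor close to one. One might expect the same behavior of the risk when each entry is rescaled separately. This is false near the interpolation threshold, and the failure can be computed exactly.

We work under the assumptions of \cite{BDM}.

\begin{hypothesis}\label{hyp:beta}
The vector $\beta_*$ is centered with covariance $\frac{\alpha^2}{p}I_p$. The noise $\varepsilon_n$ is centered with covariance $\sigma^2I_n$. The variables $\beta_*$, $\varepsilon_n$ and $X_n$ are independent.
\end{hypothesis}

\begin{hypothesis}\label{hyp:Z}
The $Z_{ij}$ are iid and centered, with variance one and a finite moment of some order larger than four.
\end{hypothesis}

Let $\hat\beta_\lambda=(X_n^\top X_n+n\lambda I_p)^{-1}X_n^\top Y_n$ be the ridge estimator and $\hat\beta_0$ its limit as $\lambda\to0$. For a test point with diagonal covariance $\widetilde S$, the predictive risk is
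\[
\hat r_\lambda=\sigma^2+\EE\big[(\hat\beta_\lambda-\beta_*)^\top\widetilde S(\hat\beta_\lambda-\beta_*)\,\big|\,X_n\big].
\]
We take $\widetilde S=I_p$ unless stated otherwise.

\begin{definition}\label{def:P}
Fix $\eta\in(0,1)$. A profile $\Gamma$ is an \emph{$\eta$-perturbation} of $\Gamma^\circ$ if $\gamma_{ij}=\xi_{ij}\gamma^\circ_{ij}$ with $|\xi_{ij}-1|\le\eta$ for all $i,j$. We write $\cP$ for the set of $\eta$-perturbations of doubly stochastic profiles with positive entries. A sequence of $n\times p$ profiles $\Gamma_n\in\cP$ with $p/n\to c$ is \emph{admissible} if its entries are bounded above and away from zero, uniformly in $n$.
\end{definition}

For a functional $F$ of the profile, the \emph{worst case} is
\[
\overline F(c)=\sup_{(\Gamma_n)\text{ admissible}}\ \limsup_{n\to\infty}F(\Gamma_n).
\]
The supremum runs over $\Gamma^\circ$ as well as $\xi$. Each admissible sequence satisfies the boundedness conditions of \cite{BDM}, with constants that depend on the sequence.

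\subsection{Main contributions}

Our theorems concern the deterministic equivalents of the risk. Along admissible sequences they transfer to $\hat r_\lambda$ for $\lambda>0$ by \cite{BDM}. We prove that they transfer to $\hat r_0$ when the entries are Gaussian and $c\ne1$.

The first contribution is the exact worst case of the ridgeless risk (Theorem~\ref{thm:main}). The variance factor $c/(1-c)$ in \eqref{eq:iid} is replaced by
\begin{equation}\label{eq:Phi}
\Phi_\eta(c)=
\begin{cases}
\dfrac{c}{(1-\eta)^2(1-c)}&\text{if }0<c\le1-\eta,\\[3mm]
\dfrac{1}{1-\eta^2-c}&\text{if }1-\eta\le c<1-\eta^2,\\[3mm]
+\infty&\text{if }1-\eta^2\le c<1,
\end{cases}
\end{equation}
and the factor $1/(c-1)$ is replaced by $\Phi_\eta(1/c)$. In the first regime, the worst perturbation shrinks every entry as much as allowed. In the other two it is more harmful to enlarge some of them. For instance, multiplying the standard deviations of a doubly stochastic profile by factors between $1$ and $2$ can increase the least squares risk exactly when $2/3<c<1$. The increase can be arbitrarily large exactly when $8/9\le c<1$.

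The second contribution describes the window $1-\eta^2<c<1$ through an explicit exponent $a\in(0,1)$. Under the constraint $\gamma_{ij}\le M$, the worst ridgeless risk is of order $M^{2(1-a)/a}$ for large $M$ (Theorem~\ref{thm:tail}). Optimal regularization does not remove the effect. As the optimal penalty $\lambda$ tends to zero, the worst excess risk is of order $\alpha^2\lambda^a$ instead of $\alpha^2\lambda$. At $c=1$ it is of order $\alpha^2/\log(1/\lambda)$ instead of $\alpha^2\sqrt\lambda$, and we find the leading constant (Theorem~\ref{thm:ridge}).

The third contribution concerns the lower edge of the spectrum for $c<1$. Its infimum is $(1-\eta-(1+\eta)\sqrt c)_+^2$ (Theorem~\ref{thm:edge}). A uniform bound through the spectral gap therefore stops at $c=(\frac{1-\eta}{1+\eta})^2\approx1-4\eta$, whereas the risk stays bounded for all $c<1-\eta^2$.

\subsection{Organisation of the paper}

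Section~\ref{sec:related} discusses earlier work and recalls the deterministic equivalents. Section~\ref{sec:main} states the results, Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Related works}\label{sec:related}

\subsection{High-dimensional regression with heterogeneous data}

For iid rows, the risks of ridge and ridgeless regression are computed in \cite{DW,HMRT}. Mourtada \cite{Mou} showed that Gaussian rows are asymptotically the most favorable iid design for least squares. Variance profiles are treated in \cite{BDM}, and in \cite{DB} for random features. Huang, Ye, Laha and Austern \cite{HYLA} locate the singularities of the ridgeless variance from the zero pattern of a degenerate profile, using matchings. Moisescu-Pareja and Dohmatob \cite{MD} obtain additional peaks in linear random feature models, for example from groups with widely separated scales. The perturbations studied here keep the zero pattern, and they keep all row and column averages in $[(1-\eta)^2,(1+\eta)^2]$. We study the supremum of the risk over profiles at a fixed $c$, rather than the peaks of a single curve.

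The number $1-\eta^2$ is the constant in the Kantorovich inequality. That inequality classically bounds the loss of efficiency of least squares with incorrect weights \cite{Tuk,BW}, and it is one step of our upper bound.

\subsection{Small singular values under a variance profile}

Alt, Erd\H os and Kr\"uger \cite{AEK} prove a spectral gap for $c\ne1$, with constants that depend on a lower bound for the entries of the profile. Brailovskaya and van Handel \cite{BvH} bound the smallest singular value in terms of row and column sums of variances. The inequality in Theorem~\ref{thm:edge} is a bound of this known type; our addition is its optimality in $\cP$. Kr\"uger and Renfrew \cite{KR} determine the power law singularity at the origin for a fixed block profile from its zero pattern. A logarithmic singularity occurs for triangular matrices \cite{DH}.

Our examples build on the familiar fact that a bidiagonal matrix with a dominant off-diagonal has an exponentially small singular value. The use of a self-similar chain to reach a critical integrability exponent is analogous to the staircase laminates of elliptic regularity theory \cite{Far}. We are not aware of an earlier determination of the worst risk under entrywise perturbations of a profile.

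\subsection{The Dyson equation and the deterministic equivalents}

For $\lambda>0$, the Dyson equation of an $n\times p$ profile is
\begin{equation}\label{eq:Dyson}
\frac1{T_j}=\lambda+\frac1n\sum_{i=1}^n\frac{\gamma_{ij}^2}{V_i},\qquad
V_i=1+\frac1n\sum_{j=1}^p\gamma_{ij}^2T_j .
\end{equation}
We use the following results, from \cite[Theorem 2.4]{HLJ} and \cite[Theorems 3.1 and 3.2, Corollary 3.1]{BDM}.

\begin{theorem}\label{thm:known}
There are probability measures $\mu_1,\dots,\mu_p$ on $[0,\infty)$ whose Stieltjes transforms $T_j(z)=\int\frac{\mu_j(dx)}{x-z}$ solve \eqref{eq:Dyson} at $z=-\lambda$, for every $\lambda>0$. Put $T(z)=\diag(T_j(z))$ and
\[
r_\lambda=\sigma^2+\frac{\sigma^2}{n}\Tr[\widetilde ST(-\lambda)]+\lambda\Big(\frac{\lambda\alpha^2}{p}-\frac{\sigma^2}{n}\Big)\Tr[\widetilde ST'(-\lambda)].
\]
Suppose that Assumptions~\ref{hyp:beta} and \ref{hyp:Z} hold, that $p/n\to c$, and that the entries of $\Gamma_n$ and $\widetilde S$ are uniformly bounded. Then, for $\lambda>0$, almost surely,
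\[
\tfrac1n\Tr\big[\widetilde S\big((\tfrac1nX_n^\top X_n+\lambda I_p)^{-1}-T(-\lambda)\big)\big]\to0
\quad\text{and}\quad \hat r_\lambda-r_\lambda\to0 .
\]
Both $\hat r_\lambda$ and $r_\lambda$ are minimal at $\lambda_*=\sigma^2p/(\alpha^2n)$.
\end{theorem}

Let $\nu=\frac1p\sum_j\mu_j$, and define
\[
v(\Gamma)=\frac pn\int_{x>0}\frac{\nu(dx)}{x},\qquad
e(\Gamma,\lambda)=\int\frac{\lambda}{x+\lambda}\,\nu(dx),\qquad
\tau(\Gamma)=\min\operatorname{supp}\nu .
\]
For a positive profile and $\widetilde S=I_p$, the optimal risk and, if $p\ne n$, the ridgeless risk $r_0=\lim_{\lambda\to0}r_\lambda$ are
\begin{equation}\label{eq:risks}
r_{\lambda_*}=\sigma^2+\alpha^2e(\Gamma,\lambda_*),\qquad
r_0=\sigma^2+\alpha^2(1-n/p)_++\sigma^2v(\Gamma).
\end{equation}
Here we used $\nu(\{0\})=(1-n/p)_+$, which follows from Lemma~\ref{lem:basic}. When $p<n$, the limit $T(0)=\lim_{\lambda\downarrow0}T(-\lambda)$ is finite and $v(\Gamma)=\frac1n\Tr T(0)$.

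For $p<n$ we also consider test data with the average training covariance $\Sigma_n=\frac1n\EE[X_n^\top X_n]$. In that case $r_0=\sigma^2+\sigma^2v^{\rm in}(\Gamma)$, where $v^{\rm in}(\Gamma)=\frac1n\Tr[\Sigma_nT(0)]$.

\section{Main results}\label{sec:main}

Throughout, we write
\[
\ce=1-\eta^2,\qquad L=\artanh\eta,\qquad k=\frac{1+\eta}{1-\eta}=\exp(2L).
\]
In the statements, $\asymp$ denotes equality up to positive factors that depend only on $c$ and $\eta$.

\subsection{The worst ridgeless risk}

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] Let $p<n$, $c=p/n$ and $\Gamma\in\cP$. Then $v(\Gamma)\le\Phi_\eta(c)$. If $c<\ce$, then also $v^{\rm in}(\Gamma)\le c/(\ce-c)$.
\item[(b)] We have $\overline v(c)=\Phi_\eta(c)$ for every $c<1$, and $\overline v(c)=\Phi_\eta(1/c)$ for every $c>1$.
\item[(c)] We have $\overline{v^{\rm in}}(c)=c/(\ce-c)$ for $1-\eta<c<\ce$, and $\overline{v^{\rm in}}(c)=\infty$ for $\ce\le c<1$.
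\end{itemize}
\end{theorem}

The bound on $v^{\rm in}$ equals $p/((1-\eta^2)n-p)$, which is the iid value for $(1-\eta^2)n$ observations. An $\eta$-perturbation thus costs at most a fraction $\eta^2$ of the sample, and this fraction is optimal when $c>1-\eta$.

Rescaling the profile turns the theorem into a statement about perturbations that only increase variances.

\begin{corollary}\label{cor:increase}
Let $k>1$ and $c<1$. Consider positive doubly stochastic profiles $\Gamma^\circ$, and profiles $\Gamma$ with $\gamma^\circ_{ij}\le\gamma_{ij}\le k\gamma^\circ_{ij}$. Along sequences with $p/n\to c$ whose entries are bounded above and away from zero, the supremum of $\limsup v(\Gamma)/v(\Gamma^\circ)$ is
\[
1\ \text{ if }c\le\frac2{k+1},\qquad
\frac{4(1-c)}{c\,(4k-c(k+1)^2)}>1\ \text{ if }\frac2{k+1}<c<\frac{4k}{(k+1)^2},\qquad
+\infty\ \text{ otherwise.}
\]
\end{corollary}

This cannot happen when $\Gamma^\circ$ is constant. By Lemma~\ref{lem:basic}(b), raising entries of the constant profile never increases $v$. All doubly stochastic profiles have the same deterministic equivalents, but they respond very differently to perturbations.

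The upper bound extends to an arbitrary reference profile. The ratio $c$ is then replaced by the largest of the numbers $h_i=1-1/V_i^\circ$, which play the role of leverage scores.

\begin{proposition}\label{prop:general}
Let $p<n$ and $c=p/n$. Let $\Gamma^\circ$ be any positive profile, let $(T^\circ,V^\circ)$ solve its Dyson equation at $\lambda=0$, and put $h=\max_ih_i$. Every $\eta$-perturbation of $\Gamma^\circ$ satisfies
\[
\frac1p\sum_{j=1}^p\frac{T_j(0)}{T_j^\circ}\le\frac{1-c}{h}\,\Phi_\eta(h).
\]
\end{proposition}

\subsection{The rate of divergence}

For $a\in[0,1]$, let
\[
H(a)=\max_{0\le s\le L}\tanh(L-s)\tanh(as).
\]
This function is continuous and strictly increasing, and $H(0)=0$. Since $\log\tanh$ is concave, $H(1)=\tanh^2(L/2)=(1-\sqrt{\ce})/(1+\sqrt{\ce})$. For $\ce\le c<1$, we define $a(c)\in(0,1]$ by
\begin{equation}\label{eq:a}
H(a(c))=\frac{1-\sqrt c}{1+\sqrt c},
\end{equation}
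and we set $a(c)=1$ for $c<\ce$. Let $\overline v_M(c)$ be the worst case of $v$ over admissible sequences with all $\gamma_{ij}\le M$.

\begin{theorem}\label{thm:tail}
\begin{itemize}
\item[(a)] Let $p<n$, $c=p/n$ and $\Gamma\in\cP$. For all $\lambda\ge0$ and $x>0$,
\[
\frac1p\,\#\{j:T_j(-\lambda)\ge x\}\le\frac{\big(\sqrt c\,(1-\eta)^2x\big)^{-a(c)}}{1-\sqrt c}.
\]
\item[(b)] As $M\to\infty$, we have $\overline v_M(\ce)\asymp\log M$, and $\overline v_M(c)\asymp M^{2(1-a(c))/a(c)}$ for $\ce<c<1$.
\end{itemize}
\end{theorem}

The constants do not involve the smallest entry of the profile.

\subsection{Optimally tuned ridge regression}

By \eqref{eq:risks}, the worst excess risk of optimally tuned ridge regression is $\alpha^2\overline e(c,\lambda)$ with $\lambda=c\sigma^2/\alpha^2$. Small $\lambda$ thus corresponds to low noise. Put
\[
\Lambda_\eta=4\max_{0\le s\le L}s\tanh(L-s).
\]

\begin{theorem}\label{thm:ridge}
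As $\lambda\to0$,
\[
\overline e(c,\lambda)\asymp
\begin{cases}
\lambda&\text{if }c<\ce,\\
\lambda\log(1/\lambda)&\text{if }c=\ce,\\
\lambda^{a(c)}&\text{if }\ce<c<1,
\end{cases}
\qquad\text{and}\qquad
\overline e(1,\lambda)=\frac{\Lambda_\eta+o(1)}{\log(1/\lambda)} .
\]
For $c>1$, we have $\overline e(c,\lambda)=1-\frac1c+\frac1c\,\overline e(\frac1c,\frac\lambda c)$.
\end{theorem}

The limit in $n$ is taken first, and the worst profile depends on $\lambda$. For comparison, a square doubly stochastic profile satisfies $e^2=\lambda(1-e)$, so that $e\sim\sqrt\lambda$. Any fixed $\eta>0$ therefore turns a polynomial rate into a logarithmic one in the worst case. Since $e(\Gamma/s,\lambda)=e(\Gamma,s\lambda)$, the same holds for perturbations that only increase variances. When $\beta_*$ and the noise are Gaussian, $\hat\beta_{\lambda_*}$ is the posterior mean, so no other estimator avoids this loss.

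\subsection{The lower edge of the spectrum}

\begin{theorem}\label{thm:edge}
Let $p<n$, $c=p/n$ and $\Gamma\in\cP$. Then
\[
\tau(\Gamma)\ge\big(1-\eta-(1+\eta)\sqrt c\big)_+^2 .
\]
For every $c\in(0,1)$, the right side is the infimum of $\limsup_n\tau(\Gamma_n)$ over admissible sequences.
\end{theorem}

The experiments in \cite{BDM} suggest a link between small eigenvalues and large risk. In the range $k^{-2}\le c<\ce$, the two are separated: the edge can be arbitrarily close to zero, while the risk is bounded over all of $\cP$.

\subsection{The random ridgeless risk}

The next statement justifies exchanging the limits in $n$ and $\lambda$ for Gaussian designs.

\begin{proposition}\label{prop:random}
Let $(\Gamma_n)$ be admissible with $c\ne1$, let Assumption~\ref{hyp:beta} hold, and let the $Z_{ij}$ be iid standard Gaussian. Take $\widetilde S=I_p$ or, if $c<1$, any uniformly bounded diagonal $\widetilde S$. Then $\hat r_0-r_0\to0$ almost surely.
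\end{proposition}

\section{Numerical examples}\label{sec:num}

The values in this section come from the formulas, without simulation. The three thresholds in $c$ are as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\eta$&$k$&gap can close: $k^{-2}$&more variance can hurt: $1-\eta$&risk unbounded: $1-\eta^2$\\
\hline
$1/10$&$11/9$&$81/121$&$9/10$&$99/100$\\
$1/3$&$2$&$1/4$&$2/3$&$8/9$\\
$1/2$&$3$&$1/9$&$1/2$&$3/4$\\
\hline
\end{tabular}
\end{center}

Two classes of observations already show the effect in Corollary~\ref{cor:increase}. Take $c=32/35$, row classes of proportions $(\frac13,\frac23)$, column classes of proportions $(\frac23,\frac13)$, and block variances
\[
\Gamma^\circ=\begin{pmatrix}3/2&0\\3/4&3/2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}3/2&0\\27/4&3/2\end{pmatrix}.
\]
The first profile is doubly stochastic, so $v(\Gamma^\circ)=32/3$. For the second, \eqref{eq:Dyson} at $\lambda=0$ is solved by $T=(35/8,\,35)$ and $V=(5,\,35)$, which gives $v(\Gamma)=40/3$. Tripling the standard deviation in one block raises the excess risk by a quarter. By Lemma~\ref{lem:real}, the increase persists when $\Gamma^\circ$ is mixed with a small multiple of the constant profile.

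\section{Conclusion}\label{sec:conc}

Doubly stochastic profiles share the deterministic equivalents of iid designs, but not their stability. Under relative errors of size $\eta$ in the standard deviations, the ridgeless risk at $c\ne1$ is uniformly bounded exactly when $\min(c,1/c)<1-\eta^2$, and its worst value is given by \eqref{eq:Phi}. We have not determined the exact worst case at a fixed $\lambda>0$, nor the worst perturbation of a prescribed non-constant profile.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We first collect basic facts on \eqref{eq:Dyson}. We then prove the upper bounds, construct the profiles that match them, and treat the spectral edge.

\subsection{Preliminaries and proof of Proposition~\ref{prop:random}}

\begin{lemma}\label{lem:basic}
Let $c=p/n$, and let $\Gamma$ have no zero row or column.
\begin{itemize}
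\item[(a)] If $(T,V)$ and $(T^*,V^*)$ are positive solutions of \eqref{eq:Dyson} at $\lambda$ and $\lambda^*$, with $\lambda\ge\lambda^*\ge0$, then $T\le T^*$ entrywise. In particular, positive solutions are unique.
\item[(b)] We have $\sum_j(1-\lambda T_j)=\sum_i(1-1/V_i)$. If $c<1$ and all $\gamma_{ij}\ge\gamma_{\min}>0$, then $T_j\le1/(\gamma_{\min}^2(1-c))$, and $T(0)$ solves \eqref{eq:Dyson} at $\lambda=0$.
\item[(c)] We have $e(\Gamma,\lambda)=1-\frac1c+\frac1c\,e(\Gamma^\top,\lambda/c)$ and $v(\Gamma)=v(\Gamma^\top)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $m=\max_jT_j/T_j^*>1$. Then $V_i<mV_i^*$ for all $i$. Hence $1/T_j>\lambda+(1/T^*_j-\lambda^*)/m\ge1/(mT_j^*)$ for all $j$, a contradiction.

(b) Both sums equal $\frac1n\sum_{i,j}\gamma_{ij}^2T_j/V_i$. It follows that $\frac1n\sum_i1/V_i\ge1-c$, and the first equation in \eqref{eq:Dyson} gives the bound. We then pass to the monotone limit $\lambda\downarrow0$.

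(c) Substitution shows that $T^*_i=c/(\lambda V_i)$ and $V^*_j=1/(\lambda T_j)$ solve the Dyson equation of $\Gamma^\top$ at $\lambda/c$. Thus $e(\Gamma^\top,\lambda/c)=\frac1n\sum_i1/V_i$, and (b) gives the first identity. By uniqueness of Stieltjes transforms, on $(0,\infty)$ the measure $c\,\nu$ is the image under $x\mapsto cx$ of the measure associated with $\Gamma^\top$. This gives the second identity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
The matrix $X_n$ has full rank almost surely. For $\widetilde S=I_p$ we therefore have $\hat r_0=\sigma^2+\alpha^2(1-n/p)_++\sigma^2\|X_n^+\|_F^2$. By transposition it suffices to treat $c<1$, where $\hat r_0=\sigma^2+\sigma^2\Tr[\widetilde S(X_n^\top X_n)^{-1}]$.

For a unit vector $x$, the coordinates of $X_nx$ are independent Gaussians with variances bounded below. Hence $\|X_nx\|\le2\delta\sqrt n$ has probability at most $(C\delta)^n$. Also, $\|X_n\|\le C_1\sqrt n$ outside an event of exponentially small probability. Take a union bound over a $(\delta/C_1)$-net of the sphere, of size at most $(3C_1/\delta)^p$. For a small fixed $\delta$, we get that almost surely $\frac1nX_n^\top X_n\succeq\delta^2I_p$ for all large $n$. The resolvents at $0$ and $-\lambda$ then differ by at most $\lambda/\delta^4$ in norm.

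Let $(T,V)$ and $(T^*,V^*)$ solve \eqref{eq:Dyson} at $0$ and at $\lambda$. By Lemma~\ref{lem:basic}, all their entries are at most a constant $K$, and $m=\max_jT_j/T_j^*\ge1$. We have
\[
V_i\le mV_i^*-(m-1)\le\Big(m-\frac{m-1}K\Big)V_i^*,\qquad\text{so}\qquad
\frac1{T_j^*}-\lambda\le\Big(m-\frac{m-1}K\Big)\frac1{T_j}.
\]
At a maximizing index $j$ this gives $m-1\le K^2\lambda$. Now apply Theorem~\ref{thm:known} and let $\lambda\to0$ along a sequence.
\end{proof}

\paragraph{Probabilistic notation.}
Let $\Gamma\in\cP$ and $c=p/n$. Draw a position $(i,j)$ with probability $(\gamma_{ij}^\circ)^2/(np)$, and write $\PP$ and $\E$ for this auxiliary randomness. Double stochasticity means that $i$ and $j$ are both uniform. Put $T=T_j$, $V=V_i$, $\xi=\xi_{ij}$ and
\[
t=\lambda T,\qquad u=1/V,\qquad W=\xi^2T/V .
\]
The Dyson equation is equivalent to
\begin{equation}\label{eq:cond}
\E[W\mid j]=1-t,\qquad c\,\E[W\mid i]=1-u .
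\end{equation}
We have $e=\E t$. At $\lambda=0$ we have $v=c\,\E T$ and $v^{\rm in}=c\,\E[\xi^2T]$. The constraint $|\xi-1|\le\eta$ will be used in the forms
\begin{equation}\label{eq:xi}
\xi^2\le2\xi-\ce,\qquad k^{-1}\le\xi^2/\ce\le k .
\end{equation}
The first is an equality when $\xi=1\pm\eta$.

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:general} and Theorem~\ref{thm:main}(a)]
Let $\lambda=0$ and $F_{ij}=(\gamma^\circ_{ij})^2T_j^\circ/(nV_i^\circ)$. The matrix $F$ has column sums $1$ and row sums $h_i$. The ratios $\hat T_j=T_j/T^\circ_j$ and $\hat V_i=V_i/V_i^\circ$ satisfy
\[
\frac1{\hat T_j}=\sum_iF_{ij}\frac{\xi_{ij}^2}{\hat V_i},\qquad
\hat V_i=1-h_i+\sum_jF_{ij}\xi_{ij}^2\hat T_j .
\]
Put $m_j=\sum_iF_{ij}\xi_{ij}$ and $q_j=\sum_iF_{ij}\xi_{ij}^2$. The Cauchy--Schwarz inequality gives $m_j^2\hat T_j\le\sum_iF_{ij}\hat V_i$. Since $\sum_ih_i=p$, we have $\sum_ih_i(1-h_i)\le p(1-c)$. Summing over $j$, we obtain
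\begin{equation}\label{eq:key}
\sum_jm_j^2\hat T_j\le\sum_ih_i\hat V_i\le p(1-c)+h\sum_jq_j\hat T_j .
\end{equation}
By \eqref{eq:xi}, $q_j\le2m_j-\ce$. Therefore
\[
\sum_j(m_j^2-2hm_j+h\ce)\,\hat T_j\le p(1-c).
\]
On $[1-\eta,1+\eta]$, the quadratic $m^2-2hm+h\ce$ has minimum $(1-\eta)^2(1-h)$ if $h\le1-\eta$, and minimum $h(\ce-h)$ otherwise. For $h<\ce$ this minimum equals $h/\Phi_\eta(h)>0$. For $h\ge\ce$ there is nothing to prove. This establishes the proposition.

If $\Gamma^\circ$ is doubly stochastic, then $T_j^\circ=V_i^\circ=1/(1-c)$ and $h=c$, so $v\le\Phi_\eta(c)$. In this case $q_j$ is the $j$-th diagonal entry of $\Sigma_n$. We have $m_j^2\ge\ce(2m_j-\ce)\ge\ce q_j$, which is the Kantorovich inequality. Inserting it in \eqref{eq:key} gives $(\ce-c)\sum_jq_jT_j\le p$, the bound on $v^{\rm in}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
Write $a=a(c)$ and $b=\sqrt c$, so that $H(a)\le(1-b)/(1+b)$. Put
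\[
U=b\,\ce T,\qquad w=bW=\frac{\xi^2}{\ce}\cdot\frac UV .
\]
Fix $r>0$, let $\varphi(x)=\min(x,r)^a$, and define
\[
D=(1-bw)\,\varphi(V)+(w-b)\,\varphi(U).
\]
By \eqref{eq:cond}, and since $V\ge1$ and $a\le1$,
\begin{equation}\label{eq:ED}
\E D=\E[u\,\varphi(V)]-b\,\E[t\,\varphi(U)]\le1 .
\end{equation}

We first show that $D\ge0$. Expanding shows that
\[
2D=(1-b)(w+1)\big(\varphi(V)+\varphi(U)\big)-(1+b)(w-1)\big(\varphi(V)-\varphi(U)\big).
\]
It is thus enough to prove
\begin{equation}\label{eq:point}
\frac{w-1}{w+1}\cdot\frac{\varphi(V)-\varphi(U)}{\varphi(V)+\varphi(U)}\le H(a).
\end{equation}
Write $V/U=\exp(2s)$. If $s\ge0$, the first factor is at most $\tanh(L-s)$ by \eqref{eq:xi}, and the second lies in $[0,\tanh(as)]$. The product is then at most $H(a)$ if $s\le L$, and is nonpositive if $s>L$. If $s<0$, the same bounds hold for the negatives of both factors, with $|s|$ in place of $s$. This proves \eqref{eq:point}.

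Next we show that $D\ge(1-b)r^a$ whenever $\max(U,V)\ge kr$. There are three cases.
\begin{itemize}
\item[-] If $U\ge r$ and $V\ge r$, then $D=(1-b)(1+w)r^a$.
\item[-] If $U\ge kr$ and $V<r$, then $w\ge1$. The quantity $D$ is affine in $\varphi(V)\in[0,r^a]$, with endpoint values $(w-b)r^a$ and $(1-b)(1+w)r^a$.
\item[-] If $V\ge kr$ and $U<r$, then $w\le1$. The quantity $D$ is affine in $\varphi(U)\in[0,r^a]$, with endpoint values $(1-bw)r^a$ and $(1-b)(1+w)r^a$.
\end{itemize}
All these values are at least $(1-b)r^a$. Markov's inequality and \eqref{eq:ED} give
\begin{equation}\label{eq:weak}
\PP\big(\max(U,V)\ge kr\big)\le\frac{r^{-a}}{1-b}.
\end{equation}
Since $\ce/k=(1-\eta)^2$, the choice $r=b(1-\eta)^2x$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:tail}(b) and \ref{thm:ridge}]
Let first $c=p/n<1$. The exponent $a$ and the constants $C$ below depend continuously on $c$, so the integral bounds pass to the limit along admissible sequences.

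Suppose that $\lambda=0$ and $\gamma_{ij}\le M$, and fix $j$. We have $\frac1n\sum_i\gamma_{ij}^2\ge(1-\eta)^2$. By \eqref{eq:Dyson}, the rows with $V_i<(1-\eta)^2T_j/2$ contribute at most $(1-\eta)^2/2$ to this average. The other rows therefore form a proportion at least $(1-\eta)^2/(2M^2)$ of all rows. Comparing with \eqref{eq:weak} gives $T_j\le CM^{2/a}$. For $\lambda>0$ we always have $T_j\le1/\lambda$. Theorem~\ref{thm:tail}(a) now yields
\[
v(\Gamma)\le\int_0^{CM^{2/a}}\min(1,Cx^{-a})\,dx,\qquad
e(\Gamma,\lambda)\le\lambda\int_0^{1/\lambda}\min(1,Cx^{-a})\,dx .
\]
These are the required bounds for $\ce\le c<1$. For $c<\ce$, the inequalities $1/(\lambda+4)\le T_j(-\lambda)\le T_j(0)$ and Theorem~\ref{thm:main}(a) give $\overline e\asymp\lambda$. The statement for $c>1$ follows from Lemma~\ref{lem:basic}(c), since $e$ is $1$-Lipschitz in $\log\lambda$.

Now let $p=n$, and write $V/(\ce T)=\exp(2s)$. The case distinction used for \eqref{eq:point} shows that
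\begin{equation}\label{eq:logpoint}
(W-1)\log\frac V{\ce T}\le\frac{\Lambda_\eta}2\,(W+1).
\end{equation}
Taking expectations and using \eqref{eq:cond}, we get
\begin{equation}\label{eq:log}
e\log\frac{\ce}{\lambda}+\E[t\log t]+\E[u\log u]\le\Lambda_\eta\Big(1-\frac e2\Big).
\end{equation}
Since $\E t=\E u=e$, Jensen's inequality gives
\begin{equation}\label{eq:logfinal}
e\log(\ce e^2/\lambda)\le\Lambda_\eta .
\end{equation}
If only $p/n\to1$, with $\lambda$ fixed, then $1\le V\le1+4p/(n\lambda)$. Hence \eqref{eq:log} and the identity $\E u=e$ hold up to $o(1)$, and every limit point of $e(\Gamma_n,\lambda)$ satisfies \eqref{eq:logfinal}. As $\lambda\to0$, either $e\le\log^{-2}(1/\lambda)$, or the logarithm in \eqref{eq:logfinal} is $(1+o(1))\log(1/\lambda)$. In both cases $e\log(1/\lambda)\le\Lambda_\eta+o(1)$.
\end{proof}

\subsection{Construction of the extremal profiles}

A \emph{block model} consists of a number $c>0$, a finite probability matrix $(\pi_{IJ})$ with positive marginals $\pi_I$ and $\pi_J$, and factors $\xi_{IJ}\in[1-\eta,1+\eta]$. Its Dyson equation is \eqref{eq:cond}, with $(i,j)$ replaced by a pair of classes $(I,J)$ of law $\pi$. The proof of Lemma~\ref{lem:basic}(a) applies to it unchanged.

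\begin{lemma}\label{lem:real}
Fix a block model and a sequence $p/n\to c$. For each $\epsilon\in(0,1)$ there is an admissible sequence of block profiles, with the same classes and factors, such that:
\begin{itemize}
\item[(a)] $\gamma_{ij}^2\le4(2+\max_J1/\pi_J)$ for all $i,j,n$;
\item[(b)] as $n\to\infty$ and then $\epsilon\to0$, the law of $(I,J)$ under $\PP$ tends to $\pi$, and for each $\lambda>0$ the solution of \eqref{eq:Dyson} tends to that of the block model.
\end{itemize}
\end{lemma}

\begin{proof}
Split the rows and the columns into classes of proportions $x_I\to\pi_I$ and $y_J\to\pi_J$. Set
\[
\pi^{(n)}_{IJ}=(1-\epsilon)\pi_{IJ}+\frac{\big(x_I-(1-\epsilon)\pi_I\big)\big(y_J-(1-\epsilon)\pi_J\big)}{\epsilon}.
\]
For large $n$ this matrix is positive, and its marginals are $x$ and $y$. The profile $\Gamma^\circ_n$ equal to $\pi^{(n)}_{IJ}/(x_Iy_J)$ on block $(I,J)$ is therefore exactly doubly stochastic. Its entries converge to $(1-\epsilon)\pi_{IJ}/(\pi_I\pi_J)+\epsilon$. Multiplying them by $\xi_{IJ}^2$ gives an admissible sequence that satisfies (a). For the finitely many small $n$ we use the constant profile.

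By uniqueness, the solution of \eqref{eq:Dyson} is constant on classes. It stays in a compact set, since $1/(\lambda+4)\le T\le1/\lambda$ and $1\le V\le1+4p/(n\lambda)$. Every limit point solves the equation of the block model, and uniqueness gives (b).
\end{proof}

The function $T_j(-\lambda)$ decreases with $\lambda$, and $\lambda T_j(-\lambda)$ increases. A solution of a block model at some $\lambda_0>0$ therefore gives
\begin{equation}\label{eq:transfer}
\overline e(c,\lambda)\ge\lambda_0\E T\quad(\lambda\ge\lambda_0),\qquad\text{and, if $c<1$,}\qquad
\overline v(c)\ge c\,\E T,\quad \overline{v^{\rm in}}(c)\ge c\,\E[\xi^2T].
\end{equation}

We now choose the solution first and then solve for the block masses. On a bidiagonal support, each equation in \eqref{eq:cond} fixes the ratio of two consecutive masses.

\begin{lemma}[Staircase]\label{lem:stair}
Let $0<c\le1$, and let $W_\pm$ satisfy $0<W_-<1$ and $1/c<W_+<k^2W_-$. Put
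\[
R=\frac{k^2W_-}{W_+}>1,\qquad Q=\frac{(1-W_-)(cW_+-1)}{(1-cW_-)(W_+-1)} .
\]
For every $N\ge1$ there is a block model with classes $I_0,\dots,I_N$ and $J_0,\dots,J_N$ whose Dyson equation at $\lambda_N=(1-W_-)/T_N$ is solved by
\[
V_\ell=\frac{R^\ell}{1-cW_-},\qquad T_\ell=\frac{W_-V_\ell}{(1-\eta)^2}\qquad(0\le\ell\le N).
\]
On the support of $\pi$, the pair $(\xi,W)$ equals $(1-\eta,W_-)$ or $(1+\eta,W_+)$. Up to factors independent of $\ell$ and $N$, the masses of $I_\ell$ and $J_\ell$ are $Q^\ell$ if $c<1$, and $1/N$ if $c=1$.
\end{lemma}

\begin{proof}
Give the block $(I_\ell,J_\ell)$ mass $\pi_\ell^-$ and factor $1-\eta$. For $\ell<N$, give the block $(I_{\ell+1},J_\ell)$ mass $\pi_\ell^+$ and factor $1+\eta$. All other blocks have mass $0$ and factor $1$. On blocks of the first kind $W=W_-$, and on those of the second kind $W=k^2W_-/R=W_+$. Moreover
\[
t_\ell=(1-W_-)R^{\ell-N},\qquad u_\ell=(1-cW_-)R^{-\ell}.
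\]
With the convention $\pi^+_{-1}=\pi_N^+=0$, the equations \eqref{eq:cond} read
\[
\pi_\ell^-(1-t_\ell-W_-)=\pi_\ell^+(W_+-1+t_\ell),\qquad
\pi_\ell^-(1-u_\ell-cW_-)=\pi_{\ell-1}^+(cW_+-1+u_\ell).
\]
The first holds automatically at $\ell=N$, and the second at $\ell=0$. The remaining equations hold if, for $0\le\ell<N$,
\[
\frac{\pi_\ell^+}{\pi_\ell^-}=\frac{(1-W_-)(1-R^{\ell-N})}{W_+-1+t_\ell},\qquad
\frac{\pi_{\ell+1}^-}{\pi_\ell^+}=\frac{cW_+-1+u_{\ell+1}}{(1-cW_-)(1-R^{-\ell-1})}.
\]
These ratios are bounded above and away from zero, uniformly in $\ell$ and $N$. They define $\pi$ after normalization. The logarithm of their product is $\log Q+O(R^{\ell-N}+R^{-\ell})$, and the errors have a bounded sum. Hence all the masses $\pi_\ell^\pm$ just defined are comparable to $\pi_0^-Q^\ell$. Finally, $Q<1$ if $c<1$ and $Q=1$ if $c=1$, which determines the order of $\pi_0^-$.
\end{proof}

\subsection{Proofs of the lower bounds}

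\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
The upper bounds follow from part (a), and the case $c>1$ follows by transposition. For $c\le1-\eta$, the constant profile $\gamma_{ij}=1-\eta$ attains $\Phi_\eta(c)$.

Let $1-\eta<c<1$. Take $m=c$ or $m=\ce$, and $W_\pm=(1\pm\eta)/m$. In both cases $1-\eta<m<c(1+\eta)$, so Lemma~\ref{lem:stair} applies. In both cases
\[
R=k,\qquad Q=\frac{c-1+\eta}{1+\eta-c},
\]
and $QR<1$ if and only if $c<\ce$. We have $\E T\asymp\E[\xi^2T]\asymp\sum_{\ell\le N}(QR)^\ell$. If $c\ge\ce$, this tends to infinity with $N$, and \eqref{eq:transfer} gives the claim.

Suppose that $c<\ce$. Then $\E[tT]\asymp\sum_{\ell\le N}(QR)^\ell R^{\ell-N}\to0$. On the support of $\pi$ we have $W=\xi/m$. Consequently
\[
V=m\xi T,\qquad \E[\xi\mid J]=m(1-t),\qquad \xi^2=2\xi-\ce .
\]
Multiplying the second equation in \eqref{eq:cond} by $V$ and averaging gives
\[
1=\E[V-c\xi^2T]=(m^2-2cm+c\,\ce)\,\E T+o(1).
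\]
For $m=c$, we obtain $c\,\E T\to1/(\ce-c)$. For $m=\ce$, we obtain $\E[\xi^2T]=\ce\E T+o(1)\to1/(\ce-c)$. We conclude by \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:increase}]
Take $\eta=(k-1)/(k+1)$. The condition on $\Gamma$ says that $(1-\eta)^2\Gamma$ is an $\eta$-perturbation of $\Gamma^\circ$. Since $v$ is homogeneous of degree $-1$, the supremum is $(1-\eta)^2(1-c)\Phi_\eta(c)/c$. This is the stated expression, because $1-\eta=2/(k+1)$ and $\ce=4k/(k+1)^2$. In the middle range, its numerator exceeds its denominator by $(c(k+1)-2)^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:tail}(b) and \ref{thm:ridge}]
Let $\ce\le c<1$, $a=a(c)$ and $b=\sqrt c$. Let $s\in(0,L)$ attain $H(a)$, and put $d=L-s$. Equation \eqref{eq:a} says that
\[
b=\frac{1-\tanh d\,\tanh(as)}{1+\tanh d\,\tanh(as)}=\frac{\cosh(d-as)}{\cosh(d+as)}>\exp(-2d).
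\]
Lemma~\ref{lem:stair} therefore applies with $W_\pm=\exp(\pm2d)/b$. It gives $R=\exp(4s)$ and
\[
Q=\left(\frac{b\exp(d)-\exp(-d)}{\exp(d)-b\exp(-d)}\right)^2
=\left(\frac{\exp(-as)\sinh2d}{\exp(as)\sinh2d}\right)^2=R^{-a}.
\]
Thus
\[
\E T\asymp\sum_{\ell=0}^NR^{(1-a)\ell},\qquad \lambda_N\asymp R^{-N},\qquad \max_J1/\pi_J\asymp R^{aN}.
\]
For Theorem~\ref{thm:tail}(b), Lemma~\ref{lem:real}(a) allows us to choose $N$ with $R^{aN}\asymp M^2$ and all $\gamma_{ij}\le M$. For Theorem~\ref{thm:ridge}, choose the smallest $N$ with $\lambda_N\le\lambda$. In both cases \eqref{eq:transfer} gives the stated order, including the logarithm when $a=1$.

Now let $c=1$. Let $s\in(0,L)$ attain the maximum that defines $\Lambda_\eta$, and take $W_\pm=\exp(\pm2(L-s))$. On the support of $\pi$ we have $V/(\ce T)=\exp(\pm2s)$, with the same sign as in $W_\pm$. Hence \eqref{eq:logpoint} is an equality, and so is \eqref{eq:log} at $\lambda=\lambda_N$. All classes have mass of order $1/N$, while $t_\ell$ and $u_\ell$ decay geometrically away from the two ends of the staircase. It follows that $\E t$, $\E[t\log t]$ and $\E[u\log u]$ are $O(1/N)$. Therefore
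\[
\E t\cdot\log(1/\lambda_N)\to\Lambda_\eta .
\]
Since $\lambda_N/\lambda_{N+1}=R$, the bound \eqref{eq:transfer} extends this lower bound to all $\lambda\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

Each $\mu_j$ is supported in $[\tau,\infty)$. On $(-\infty,\tau)$, the functions $T_j(z)$ are thus positive, increasing and analytic. By analytic continuation they solve \eqref{eq:Dyson} with $\lambda=-z$. Put $A=(1-\eta)^2$ and $B=c(1+\eta)^2$. For all $x>0$,
\begin{equation}\label{eq:mobius}
\frac A{1+Bx}-\frac1x\le z_*:=(\sqrt A-\sqrt B)_+^2 .
\end{equation}
When $A>B$, equality holds at $x_*=1/(\sqrt{AB}-B)$.

\paragraph{The bound.}
We may assume $A>B$. Suppose that $\tau<z_*$. We have $\frac1n\sum_i\gamma_{ij}^2\ge A$ and $\frac1n\sum_j\gamma_{ij}^2\le B$. By \eqref{eq:Dyson}, the function $x(z)=\max_jT_j(z)$ satisfies
\[
\frac A{1+Bx(z)}-\frac1{x(z)}\le z<z_*\qquad(z<\tau).
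\]
It is continuous, tends to $0$ at $-\infty$ and never equals $x_*$. Hence $x(z)<x_*$, and each $T_j$ has a limit $T_j(\tau)\le x_*$.

After eliminating $V$, the Dyson equation reads $\frac1n\sum_i\gamma_{ij}^2/V_i-1/T_j=z$. The Jacobian matrix of the left side at $T(\tau)$ is
\[
T(\tau)^{-1}(I_p-F^\top F)\,T(\tau)^{-1},\qquad F_{ij}=\frac{\gamma_{ij}^2T_j(\tau)}{nV_i(\tau)} .
\]
The column sums of $F$ are $1+\tau T_j(\tau)<1+z_*x_*=\sqrt{A/B}$. Its row sums are $1-1/V_i(\tau)\le Bx_*/(1+Bx_*)=\sqrt{B/A}$. The Schur test gives $\|F\|<1$. By the implicit function theorem, the $T_j$ extend analytically to a disc around $\tau$, with real values on the real axis. Stieltjes inversion then shows that $\nu$ has no mass near $\tau$, a contradiction.

\paragraph{Optimality.}
Fix $\delta\in(0,1)$ and $N\ge1$. Use the blocks and factors from the proof of Lemma~\ref{lem:stair}, now with masses $\pi_\ell^-$ and $\pi_\ell^+$ proportional to $\delta^{2\ell}$ and $\delta^{2\ell+1}$. Realize this model by Lemma~\ref{lem:real}. For small $\epsilon$ and large $n$,
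\[
\PP(I_\ell\mid J_\ell)\ge1-\delta,\qquad \PP(J_{\ell-1}\mid I_\ell)\ge1-\delta\qquad(1\le\ell\le N).
\]
Let $0\le z<\tau$, and put $B'=\frac pn(1-\delta)(1+\eta)^2$. By analyticity, the solution at $z$ is still constant on classes. It satisfies $V_\ell\ge1+B'T_{\ell-1}$ for $\ell\ge1$. Using $V\ge1$, $\xi^2\le4$ and \eqref{eq:mobius} with $B'$ in place of $B$, we get
\[
\frac1{T_\ell}\le-z+\frac A{1+B'T_{\ell-1}}+4\delta
\le\frac1{T_{\ell-1}}-z+(\sqrt A-\sqrt{B'})_+^2+4\delta .
\]
Sum over $1\le\ell\le N$, and use $1/T_0\le4$ and $1/T_N>0$. Since $z<\tau$ was arbitrary,
\[
\tau\le(\sqrt A-\sqrt{B'})_+^2+4\delta+\frac4N ,
\]
which also holds trivially if $\tau=0$. Letting $n\to\infty$, and then taking $\delta$ small and $N$ large, completes the proof.\qed

\begin{thebibliography}{HMRT22}

\bibitem[AEK17]{AEK} J.~Alt, L.~Erd\H os and T.~Kr\"uger. Local law for random Gram matrices. \emph{Electron. J. Probab.} 22, 2017.

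\bibitem[BDM24]{BDM} J.~Bigot, I.-M.~Dabo and C.~Male. High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile. arXiv:2403.20200.

\bibitem[BvH24]{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem[BW75]{BW} P.~Bloomfield and G.~S.~Watson. The inefficiency of least squares. \emph{Biometrika} 62, 1975.

\bibitem[DB25]{DB} I.-M.~Dabo and J.~Bigot. High-dimensional ridge regression with random features for non-identically distributed data with a variance profile. arXiv:2504.03035.

\bibitem[DH04]{DH} K.~Dykema and U.~Haagerup. DT-operators and decomposability of Voiculescu's circular operator. \emph{Amer. J. Math.} 126, 2004.

\bibitem[DW18]{DW} E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 2018.

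\bibitem[Far03]{Far} D.~Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20, 2003.

\bibitem[HLN07]{HLJ} W.~Hachem, P.~Loubaton and J.~Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17, 2007.

\bibitem[HMRT22]{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.

\bibitem[HYLA26]{HYLA} K.~H.~Huang, H.~Ye, S.~Laha and M.~Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.

\bibitem[KR21]{KR} T.~Kr\"uger and D.~Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811.

\bibitem[MD26]{MD} M.-A.~Moisescu-Pareja and E.~Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.

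\bibitem[Mou22]{Mou} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.

\bibitem[Tuk48]{Tuk} J.~W.~Tukey. Approximate weights. \emph{Ann. Math. Statist.} 19, 1948.

\end{thebibliography}

\end{document}
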